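\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\mb}{\mathbf}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{DEAM Revisited: A Short Proof of the Regret Bound\\ and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimizers with momentum are commonly justified by a regret bound. Bai, Ren and Zhang state such a bound for DEAM, whose momentum weight and backtrack term depend on an angle. Their theorem is false as stated: for every admissible choice of hyperparameters, DEAM has linear regret on a one-dimensional problem that meets all the hypotheses. In this paper we give a short proof of the same inequality, with the same constants and the same range of hyperparameters, after two corrections to the algorithm. The weight is kept in the interval that the original argument takes for granted, and the backtrack term is switched off. Neither correction suffices alone, although a geometrically damped backtrack term costs only an additive constant. The proof unrolls no recursion, has no double sum over time, and allows non-monotone weights.
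\end{abstract}

\section{Introduction}\label{sec:intro}
Deep models are usually trained by stochastic gradient methods that combine momentum with coordinate-wise learning rates, such as ADAM~\cite{adam} and AMSGrad~\cite{amsgrad}. The standard guarantee for such a method is a sublinear bound on its regret for convex losses. Most of the work in proving one goes into comparing two moving averages, and further care is needed when the momentum weight varies.

DEAM, due to Bai, Ren and Zhang~\cite{deam}, computes the momentum weight from the angle between the previous update direction and the new gradient. When that angle is obtuse, it also undoes part of the previous step. The main theorem of~\cite{deam}, Theorem~1 there, claims an explicit regret bound of order $\sqrt{T\log T}$.

In this paper we look for a simpler proof of that bound. The statement about the unmodified algorithm turns out to be false, so \emph{what we prove is a corrected theorem}. Our results are as follows:
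\begin{itemize}
\item The inequality of~\cite{deam} holds verbatim once the momentum weight is clipped and the backtrack term is removed (Theorem~\ref{thm:main}). The proof is self-contained and takes about a page.
\item A damped backtrack term, or a monotone rescaling of the learning rate, can be included at an explicit cost (Corollary~\ref{cor:variants}).
\item With neither correction, or with only one of the two, the regret can be linear (Theorem~\ref{thm:counter}).
\end{itemize}

Section~\ref{sec:related} reviews earlier analyses. Section~\ref{sec:method} presents the corrections and proves the bound. Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
\noindent\textbf{Online Gradient Descent}: Bounding regret by telescoping squared distances goes back to Zinkevich~\cite{zinkevich}. We use the coordinate-wise form familiar from AdaGrad~\cite{adagrad}.

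\smallskip
\noindent\textbf{Adaptive Learning Rates}: Reddi, Kale and Kumar~\cite{amsgrad} introduced the running maximum $\hat v_t$ of the second moments. Their Lemma~2, which~\cite{deam} follows, bounds $\sum_t m_t^2/\sqrt{t\hat v_t}$ by replacing $\hat v_t$ with $v_t$, unrolling both moving averages and exchanging a double sum. We keep the maximum, which controls every past gradient, and this makes that computation unnecessary. Pointwise bounds on the normalized momentum are already discussed in~\cite{adam}, and we claim no novelty for Lemma~\ref{lem:m} itself.

\smallskip
\noindent\textbf{Momentum}: Tran and Le~\cite{tran} observed that the usual telescoping step is invalid for varying weights. They repaired it for two particular schedules, and changed the second moment to handle general ones. The closest work to ours, and the simplest earlier analysis we know, is by Alacaoglu, Malitsky, Mertikopoulos and Cevher~\cite{alacaoglu}. The idea of expressing the gradient through the momentum before telescoping is theirs: identity~\eqref{eq:parts} below is a variable-weight form of their Lemma~1. They estimate three resulting sums, and compare the unrolled averages by a generalized H\"older inequality under a condition linking the two decay rates. Our proof needs neither that comparison nor that condition. Their analysis covers projections and non-decaying momentum, which we do not treat. It takes the momentum parameter to be constant or non-increasing, which an angle-dependent one need not be.

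\smallskip
\noindent\textbf{Non-Convergence}: Three-periodic counterexamples for ADAM appear in~\cite{amsgrad} and, for all decay rates, in Heilman and Mohanty~\cite{heilman}. They exploit an oscillating denominator, which the running maximum removes. We borrow the period three and exploit the angle instead. Bending linear losses on a half-line to create a minimizer is a device also used in~\cite{zhang}. For another angle-dependent optimizer, Caldas, Belo and Soares~\cite{caldas} note that oscillating step sizes obstruct the analysis, and treat a monotone variant without momentum. We know of no earlier correction or refutation of the DEAM bound.

\section{Corrected Algorithm}\label{sec:method}
Algorithm~\ref{alg:deam} restates DEAM, with the iterates indexed as in the proof in~\cite{deam}. The constant and the schedules of the theorem are
\[
K=\frac{10(2+\pi)}{2\pi}\approx 8.18,\qquad \eta_t=\frac{\eta}{\sqrt t},\qquad \epsilon_t=1-(1-\epsilon_0)\lambda^{t-1}\quad(t\ge1).
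\]
We call the hyperparameters \emph{admissible} if $\eta>0$, $\lambda,\beta_2\in(0,1)$, $\epsilon_0\in(0,1]$ and $\gamma_1:=(1-\epsilon_0)/\sqrt{\beta_2}<1$. Vector operations are coordinate-wise, with $0/0=0$. An angle involving the zero vector may be given any fixed value.

\begin{algorithm}[ht]
\caption{DEAM~\cite{deam}, before correction}\label{alg:deam}
\begin{algorithmic}[1]
\State Choose $\mb w_1\in\mathbb R^d$ and set $\mb m_0=\mb v_0=\hat{\mb v}_0=\mb\Delta_0=\mb 0$
\For{$t=1,\dots,T$}
\State $\mb g_t=\nabla f_t(\mb w_t)$
\State $\theta_t=$ the angle between $\mb m_{t-1}/\sqrt{\hat{\mb v}_{t-1}}$ and $\mb g_t$
\State $\beta_{1,t}=(\sin\theta_t)/K+\epsilon_t$ if $\theta_t<\pi/2$, and $\beta_{1,t}=1/K$ otherwise
\State $\mb m_t=(1-\beta_{1,t})\mb m_{t-1}+\beta_{1,t}\mb g_t$
\State $\mb v_t=\beta_2\mb v_{t-1}+(1-\beta_2)\mb g_t^2$, \quad $\hat{\mb v}_t=\max\{\hat{\mb v}_{t-1},\mb v_t\}$
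\State $d_t=\min\{\frac12\cos\theta_t,0\}$
\State $\mb\Delta_t=d_t\mb\Delta_{t-1}-\eta_t\mb m_t/\sqrt{\hat{\mb v}_t}$, \quad $\mb w_{t+1}=\mb w_t+\mb\Delta_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Adaptive Momentum Weight $\beta_{1,t}$}
\subsubsection{Motivation}
The argument in~\cite{deam} treats $1-\beta_{1,t}$ as a number in $[0,1-\epsilon_t]$. Algorithm~\ref{alg:deam} does not ensure this. An obtuse angle gives the weight $1/K$ although $\epsilon_t\to1$, and an acute angle can give a weight above $1$.

\subsubsection{Mechanism}
We turn the missing property into a hypothesis:
\begin{equation}\label{eq:W}
\epsilon_t\le\beta_{1,t}\le1\quad\text{for all }t.\tag{W}
\end{equation}
Clipping the weight of Algorithm~\ref{alg:deam} to $[\epsilon_t,1]$ enforces it. Our proof works for any weights satisfying~\eqref{eq:W}, however they depend on the data.

\subsection{Backtrack Term $d_t$}
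\subsubsection{Motivation}
The argument in~\cite{deam} models backtracking by the update
\begin{equation}\label{eq:mu}
\mb w_{t+1}=\mb w_t-\mu_t\eta_t\mb m_t/\sqrt{\hat{\mb v}_t},\qquad \mu_t\in[\tfrac12,1],
\end{equation}
and then telescopes as though the resulting coefficients were monotone. They need not be. Section~\ref{sec:counter} shows that both the true backtrack term and this model can cause linear regret, even under~\eqref{eq:W}.

\subsubsection{Mechanism}
For the main theorem we set $d_t=0$. The corrected method is therefore AMSGrad with data-dependent weights that tend to $1$. Corollary~\ref{cor:variants} then restores backtracking in a weakened form.

\subsection{Theoretical Analysis}
The regret is $R(T)=\sum_{t=1}^T[f_t(\mb w_t)-f_t(\mb w^*)]$, where $\mb w^*$ minimizes $\sum_{t=1}^Tf_t$. We write $\mb g_{1:T,i}=(\mb g_{1,i},\dots,\mb g_{T,i})$.

\begin{defn}\label{def:bounded}
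A run is \emph{bounded} if every $f_t$ is convex and differentiable with $\|\nabla f_t\|_\infty\le G_\infty$ on $\mathbb R^d$, and $\{\mb w_1,\dots,\mb w_T,\mb w^*\}$ has diameter at most $D$ in $\ell_2$ and at most $D_\infty$ in $\ell_\infty$.
\end{defn}

These are the hypotheses of~\cite{deam}. The statement there mentions only the iterates in the diameter bounds, but the proof applies them to $\mb w^*$ too. It has to, since otherwise a distant minimizer makes $R(1)$ arbitrarily large.

In the lemma and in the proofs of this section, we fix a coordinate $i$ and omit it from the notation. We put $c=\sqrt{1-\beta_2}$, and write $\|g\|$ and $\|m\|$ for the Euclidean norms of $(g_t)_{t=1}^T$ and $(m_t)_{t=1}^T$.

\begin{lemma}\label{lem:m}
In a bounded run satisfying~\eqref{eq:W}, we have $|m_t|\le\min\{G_\infty,\sqrt{\hat v_t}/c\}$ and $\|m\|\le\|g\|/\epsilon_0$.
\end{lemma}
\begin{proof}
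The number $m_t$ is a convex combination of $0,g_1,\dots,g_t$, and $c^2g_s^2\le v_s\le\hat v_t$ for $s\le t$. This gives the first bound. For the second, $|m_t|\le(1-\epsilon_0)|m_{t-1}|+|g_t|$ implies $\|m\|\le(1-\epsilon_0)\|m\|+\|g\|$.
\end{proof}

\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg:deam} with admissible hyperparameters, with any weights satisfying~\eqref{eq:W}, and with $d_t=0$. If the run is bounded, then $R(T)\le\mathcal B(T)$, where
\begin{align*}
\mathcal B(T)={}&\frac{D^2}{\epsilon_0\eta}\sum_{i=1}^d\sqrt{T\hat{\mb v}_{T,i}}
+\frac{(1-\epsilon_0)^2G_\infty D_\infty d}{K(1-\lambda)^2\epsilon_0}\\
&+\frac{\eta\sqrt{1+\log T}}{2\epsilon_0^2(1-\gamma_1)\sqrt{1-\beta_2}}\sum_{i=1}^d\|\mb g_{1:T,i}\|_2
\end{align*}
is the bound stated in~\cite{deam}.
\end{thm}

\begin{proof}
Put $x_t=w_t-w^*$, $h_t=\sqrt{t\hat v_t}/\eta$, $\delta=\min\{D,D_\infty\}$, $r=1/\epsilon_0-1$, and
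\[
A=\frac{\delta^2h_T}{2\epsilon_0},\qquad
B=\frac{\epsilon_0r^2G_\infty\delta}{K(1-\lambda)^2},\qquad
C=\frac{\eta\sqrt{1+\log T}\,\|g\|}{2\epsilon_0c}.
\]
Since $0<1-\gamma_1\le\epsilon_0$, our coordinate contributes at least $2A+B+(1+r)^2C$ to $\mathcal B(T)$. Convexity gives $R(T)\le\sum_t\mb g_t^\top(\mb w_t-\mb w^*)$, so it suffices to show that
\begin{equation}\label{eq:goal}
\sum_{t=1}^Tg_tx_t\le(A+C)+(A+B+2rC).
\end{equation}
Let $r_t=1/\beta_{1,t}-1$ for $t\le T$, and let $r_{T+1}=0$. The momentum recursion reads $g_t=m_t+r_t(m_t-m_{t-1})$, so summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{t=1}^Tg_tx_t=\sum_{t=1}^Tm_tx_t+\sum_{t=1}^Tm_t(r_tx_t-r_{t+1}x_{t+1}).
\end{equation}
We bound these two sums by the two brackets in~\eqref{eq:goal}.

\emph{The first sum.} Squaring $x_{t+1}=x_t-m_t/h_t$ yields
\begin{equation}\label{eq:step}
m_tx_t=\frac{h_t}{2}(x_t^2-x_{t+1}^2)+\frac{m_t^2}{2h_t}.
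\end{equation}
(If $h_t=0$, then $m_t=0$ and both sides vanish.) The sequence $h_t$ is non-decreasing with $h_0=0$, so $\sum_th_t(x_t^2-x_{t+1}^2)\le\sum_t(h_t-h_{t-1})x_t^2\le\delta^2h_T$. By Lemma~\ref{lem:m}, Cauchy--Schwarz and $\sum_{t\le T}1/t\le1+\log T$,
\begin{equation}\label{eq:first}
\sum_{t=1}^Tm_tx_t\le\frac{\delta^2h_T}{2}+\frac{\eta}{2c}\sum_{t=1}^T\frac{|m_t|}{\sqrt t}\le\frac{\delta^2h_T}{2}+C\le A+C.
\end{equation}

\emph{The second sum.} The points $0,x_1,\dots,x_T$ lie in an interval $I$ of length $\delta$, and~\eqref{eq:W} gives $0\le r_t\le r\lambda^{t-1}$. Hence $r_tx_t$ and $r_{t+1}x_{t+1}$ both lie in the interval $r\lambda^{t-1}I$. The second sum is therefore at most $r\delta S$, where $S=\sum_{t=1}^T\lambda^{t-1}|m_t|$. Lemma~\ref{lem:m} bounds $S$ in three ways:
\[
S\le\frac{\sqrt{\hat v_T}}{c(1-\lambda)},\qquad
S\le\frac{G_\infty}{1-\lambda},\qquad
S\le\sqrt T\,\|m\|\le\frac{\sqrt T\,\|g\|}{\epsilon_0}.
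\]
Multiplying them, and then using $2K<27$ and the AM--GM inequality, we get
\[
(r\delta S)^3\le\frac{r^3\delta^3G_\infty\,\eta h_T\|g\|}{\epsilon_0c(1-\lambda)^2}
=\frac{2K\cdot A\cdot B\cdot 2rC}{\sqrt{1+\log T}}
\le(A+B+2rC)^3.
\]
This proves~\eqref{eq:goal}.
\end{proof}

Since $\hat v_T\le G_\infty^2$ and $\|g\|\le G_\infty\sqrt T$, we have $\mathcal B(T)=O(\sqrt{T\log T})$ whenever $G_\infty$, $D$ and $D_\infty$ do not depend on $T$. In that case $\limsup_TR(T)/T\le0$.

The AM--GM step serves only to reproduce the constants of~\cite{deam}. Using just~\eqref{eq:first} and $S\le G_\infty/(1-\lambda)$ gives
\begin{equation}\label{eq:plain}
R(T)\le\frac{\delta^2}{2\eta}\sum_{i=1}^d\sqrt{T\hat{\mb v}_{T,i}}
+\frac{(1-\epsilon_0)G_\infty\delta d}{\epsilon_0(1-\lambda)}
+\frac{\eta\sqrt{1+\log T}}{2\epsilon_0\sqrt{1-\beta_2}}\sum_{i=1}^d\|\mb g_{1:T,i}\|_2,
\end{equation}
which does not require $\gamma_1<1$. The update of $\mb w_t$ enters the proof only through~\eqref{eq:step}, so other updates are easy to accommodate.

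\begin{cor}\label{cor:variants}
Keep the hypotheses of Theorem~\ref{thm:main}, but change the update of $\mb w_t$ in one of two ways.
\begin{itemize}
\item[(a)] With arbitrary backtrack coefficients $d_t\in[-1,0]$,
\[
R(T)\le\mathcal B(T)+d\,G_\infty D_\infty\sum_{t=1}^T|d_t|\Big(1+\frac{D_\infty\sqrt t}{2\eta}\Big).
\]
For $d_t=\lambda^{t-1}\min\{\frac12\cos\theta_t,0\}$, the added term is bounded independently of $T$.
\item[(b)] With the update~\eqref{eq:mu} and non-increasing $\mu_t$, the bound~\eqref{eq:plain} holds with its first term doubled. In particular, $R(T)\le\mathcal B(T)$ if $1-\epsilon_0\ge K(1-\lambda)$.
\end{itemize}
\end{cor}
\begin{proof}
(a) Set $x_0=x_1$ and $y_t=(1-|d_t|)x_t+|d_t|x_{t-1}$. Then $x_{t+1}=y_t-m_t/h_t$, so~\eqref{eq:step} holds with $y_t$ in place of $x_t$. We have $|x_t-y_t|\le|d_t|\delta$ and, by convexity, $y_t^2\le x_t^2+|d_t|\delta^2$. Thus $m_tx_t$ exceeds the right side of~\eqref{eq:step} by at most $|d_t|(G_\infty\delta+\delta^2h_t/2)$. Finally, $h_t\le G_\infty\sqrt t/\eta$.

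(b) In~\eqref{eq:step}, replace $h_t$ by $h_t/\mu_t$, which is non-decreasing and lies in $[h_t,2h_t]$. The first sum is then at most $\delta^2h_T+C$. The comparison with $\mathcal B(T)$ is term by term.
\end{proof}

The condition $1-\epsilon_0\ge K(1-\lambda)$ is implicit in~\cite{deam}. Lemma~1 there asserts $m_t\le(1-\epsilon_0)G_\infty/(K(1-\lambda))$, while the constant gradient $G_\infty$ drives $m_t$ to $G_\infty$.

\section{Counterexamples}\label{sec:counter}
\subsection{Settings and Results}
We consider three methods in dimension one:
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:deam} unchanged;
\item[(ii)] Algorithm~\ref{alg:deam} with its weight clipped to $[\epsilon_t,1]$;
\item[(iii)] Algorithm~\ref{alg:deam} with $d_t=0$.
\end{itemize}
For each, we choose gradients with a positive average whose resulting steps nearly cancel. The iterates then stall away from the minimizer.

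\begin{thm}\label{thm:counter}
Fix admissible hyperparameters and one of the methods (i)--(iii). There are a starting point and losses $f_1,f_2,\ldots$ on $\mathbb R$ such that the run is bounded for all large $T$, with $G_\infty,D,D_\infty$ independent of $T$, and $\liminf_TR(T)/T>0$. In particular, $R(T)>\mathcal B(T)$ for all large $T$.
\end{thm}

\begin{proof}
\emph{Gradients.} Let $m_0=0$. Let $m_1,m_2,\ldots$ repeat the pattern $(-2,7,-2)$ for (i) and (ii), and the pattern $(-2,3,-1)$ for (iii). Let $b_1>0$ be the method's first weight, which is fixed by the convention for the zero vector. For $t\ge2$, let $b_t$ be the weight that the method assigns at time $t$ to the angle $0$ if $t\equiv1\pmod3$, and to the angle $\pi$ otherwise. The former is $\epsilon_t$. The latter is $1/K$ for (i) and (iii), and $\max\{1/K,\epsilon_t\}$ for (ii). Define
\[
g_t=m_t+(1/b_t-1)(m_t-m_{t-1}).
\]
For $t\ge2$ we have $b_t\le1$, and $m_t-m_{t-1}$ is zero or has the sign of $m_t$. So $g_t$ has the sign of $m_t$, and its angle with $m_{t-1}$ is indeed $0$ if $t\equiv1\pmod 3$ and $\pi$ otherwise. By induction, the method fed with these gradients produces the weights $b_t$ and the momenta $m_t$.

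The number $G=\sup_t|g_t|$ is finite. For (i), every period after the first has gradients $(-2,\,9K-2,\,7-9K)$, with sum $3$. For (ii) the gradients of a period tend to $(-2,7,-2)$, with sum $3$. For (iii) they tend to $(-2,\,5K-2,\,3-4K)$, with sum $K-1$. In each case $\bar g_T=\frac1T\sum_{t\le T}g_t$ has a limit $\sigma>0$.

\emph{Iterates.} The numbers $\eta/\sqrt{t\hat v_t}$ decrease to $0$. Let $a\ge a'\ge a''$ be their values in one period. For (i) and (ii), the first step of a period has no backtracking and the other two have $d_t=-\frac12$. The three steps are
\[
2a,\qquad -a-7a',\qquad \tfrac12a+\tfrac72a'+2a'',
\]
with sum $\frac32(a-a')-2(a'-a'')$. For (iii) they are $2a$, $-3a'$, $a''$, with sum $2(a-a')-(a'-a'')$. Either sum has absolute value at most $2(a-a'')$, which is summable over the periods by monotonicity. The individual steps tend to $0$, so $\sum_t\Delta_t$ converges. The steps do not depend on $w_1$, so we may choose $w_1$ such that $w_t\ge1$ for all $t$. Then $w_t\to w_\infty\ge1$.

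\emph{Losses.} Put
\[
f_t(w)=g_tw+G\,\phi(w),\qquad
\phi(w)=\begin{cases}0,&w\ge0,\\ w^2,&-1\le w\le0,\\ -2w-1,&w\le-1.\end{cases}
\]
Each $f_t$ is convex and continuously differentiable, with $|f_t'|\le3G$ and $f_t'(w_t)=g_t$. These losses therefore generate the run just described. For large $T$ we have $\bar g_T\in(0,G]$, and the minimizer of $\sum_{t\le T}f_t$ is $w^*=-\bar g_T/(2G)\in[-\frac12,0)$. So the run is bounded with $G_\infty=3G$ and $D=D_\infty=1+\sup_tw_t$. Finally,
\[
\frac{R(T)}{T}\ge\frac1T\sum_{t=1}^T[f_t(w_t)-f_t(0)]=\frac1T\sum_{t=1}^Tg_tw_t\longrightarrow\sigma w_\infty>0.\qedhere
\]
\end{proof}

\subsection{Analysis of the Backtrack Mechanism}
The rescaling model~\eqref{eq:mu} fails on the same example. Take the weights and gradients of (ii), and let $\mu_t$ repeat $(\frac34,\frac12,1)$. The steps of a period are $\frac32a$, $-\frac72a'$, $2a''$. Their sum is the same as before, so the proof again gives linear regret. Monotonicity therefore cannot simply be dropped from Corollary~\ref{cor:variants}(b).

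The schedule $\epsilon_t$ is not the cause of the failure in (i). At each step $t>1$ with angle $0$ we have $g_t=m_{t-1}$, so the weight at that step has no effect. The example thus also works for the constant $\epsilon=0.001$ suggested in~\cite{deam}. These are worst-case statements, and they do not contradict the experiments reported there.

\section{Conclusion}\label{sec:conclusion}
The regret bound of~\cite{deam} fails for DEAM as defined. It holds with its original constants once the weight is clipped and the backtrack term is removed, and neither change is enough alone. The proof is short because the running maximum controls the momentum directly, and because one summation by parts keeps the varying weights out of the telescoping sum.

\end{document}
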